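# A Short Proof of the Cost of Implicit Bias in Dynamic Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's main bound on the cost of implicit bias concerns a multiple-choice secretary problem in which the best candidate, if from the minority group, is perceived at rank $j$. It limits the asymptotic success rate of every group-blind algorithm that rejects the first $T$ candidates and then hires the next $K$ who appear to be the best so far. We prove this bound with one counting identity, the coefficientwise comparison of $1+x$ with $e^x$, and Li's symmetry argument. The proof does not need the limiting distribution of the number of best-so-far candidates. It gives an inequality for every finite pool, from which Li's bound follows for fixed $K$ and $j$, uniformly in $T$.

The same comparison recovers the limiting distribution as a by-product. From this we deduce Li's characterization of the optimal exploration period in the absence of bias, and an estimate of the slack in the main bound.

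## 1 Introduction

### 1.1 Motivation

An evaluator who ignores group labels can still lose the best candidate to bias in the rankings. Li measures this loss for $N$ candidates, $K$ selections, a single exploration period of length $T$, a minority fraction $p$, and a bias level $j$.[1] Theorem 4.1 of that paper, which we take as its main theorem, states that the asymptotic success rate is at most

$$
B_N(K,T)=(1-p)\,\frac TN\sum_{i=1}^{K}\frac{(\ln (N/T))^i}{i!}+\frac pj\prod_{i=0}^{j-1}\frac{N-T-i}{N}. \tag{1}
$$

The second term comes from a brief symmetry argument, which we keep. The work lies in the first term, which Li obtains from a Poisson limit law. Our observation is that the limit law is unnecessary. The theorem needs only an upper bound, and that bound can be read off a finite product.

The complete proof consists of Lemma 3.1 and Section 4.1, and it invokes no outside result. Our Theorems 3.3 and 4.1 carry the same numbers as their counterparts in [1].

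### 1.2 Implicit Bias

Kleinberg and Raghavan studied implicit bias in a static selection problem, where the evaluator scales down the numerical quality of one group.[2] Li's model is sequential and uses only rankings. Later work has considered other sequential models, including one in which candidates from different groups cannot be compared.[3] We know of no proof of (1) in the literature other than Li's.

### 1.3 The Secretary Problem

Apart from the factor $1-p$, the first term of (1) belongs to the unbiased secretary problem, where several routes to it are known.

- Gilbert and Mosteller's argument, which Li follows, uses induction on the number of best-so-far candidates and replaces a sum by an integral at each step.[4]
- Rényi's theorem on the independence of records expresses the probabilities through elementary symmetric polynomials.[5] This representation is used in work on odds problems, where the limits of the polynomials are then estimated.[6][7]
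- One can combine Rényi's theorem with a Poisson approximation theorem.[8][9]
- One can use a continuous-time model with infinitely many candidates and then transfer the answer to finite pools.[10]

Each route establishes a two-sided approximation. Our proof removes that step.

The ingredients that remain are classical. The product in Lemma 3.1 is Rényi's, and we rederive it. Comparing it with an exponential is a standard bound on elementary symmetric polynomials, which appears for example in Dümbgen and Wellner.[9, §2.3] They also use the passage from a one-sided bound to a two-sided one that we apply in Lemma 3.2.[9, Remark 3] Our contribution is the shorter route to Li's theorem and the finite form of the theorem that it yields.

## 2 Theoretical Framework

### 2.1 The Model

There are $N$ candidates, with group labels, a true ranking, and a perceived ranking. Neither ranking has ties. The arrival order is uniformly random and independent of the labels and both rankings. A *contender* is a candidate who is perceived as better than everyone who arrived earlier.

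**Utility Function.** An algorithm succeeds if the truly best candidate is among those it hires.

**The Class of Algorithms.** As in [1], the group-blind algorithms under study are the static and simple ones. Such an algorithm is specified by integers $K\ge1$ and $1\le T<N$. It rejects the first $T$ candidates and then hires each contender until it has hired $K$ or the pool is exhausted.

**Group Labels.** The truly best candidate is in the minority group with probability $p$. We allow any $p\in[0,1]$.

**The Form of the Bias.** Fix $1\le j\le N$. The truly best candidate has perceived rank $1$ if in the majority group and perceived rank $j$ if in the minority group. This holds in Li's model, and we need nothing else about the bias. If bias is present only with probability $q$, independently of everything else, replace $p$ by $pq$ throughout.

### 2.2 Notation

Let $W_N(K,T)$ be the probability of success. A candidate is *late* if they arrive after position $T$, and $R$ is the number of late contenders. We write

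$$
t=\frac TN,\qquad a=\ln\frac 1t,\qquad H=\sum_{m=T}^{N-1}\frac1m .
$$

Summing $\frac1{m+1}\le\ln\frac{m+1}{m}\le\frac1m$ over $T\le m<N$ gives

$$
0\le H-a\le \frac1T. \tag{2}
$$

In statements where $T/N$ converges, $t$ denotes its limit and $a=\ln(1/t)$.

## 3 Optimal Group-Blind Solutions

### 3.1 Counting the Contenders

**Lemma 3.1.** *For every $i\ge0$, we have $P(R=i)\le t\,H^i/i!$.*

**Proof.** Build the arrival order backwards, filling positions $N,N-1,\dots,1$. At position $m$ there are $m$ candidates left to choose from. Whatever the previous choices were, exactly one of these choices produces a contender, namely the candidate perceived as best among those left. Giving each late contender the weight $z$, we obtain

$$
\sum_{i\ge0}P(R=i)\,z^i=\prod_{m=T+1}^{N}\frac{(m-1)+z}{m}=t\prod_{m=T}^{N-1}\Big(1+\frac zm\Big).
$$

All coefficients are nonnegative, so replacing each factor $1+z/m$ by the series $e^{z/m}$ decreases no coefficient of the product. The result is $te^{Hz}$, in which $z^i$ has coefficient $tH^i/i!$. ∎

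This is all that the main theorem requires, and the reader may go directly to Section 4.1.

### 3.2 The Optimal Exploration Period

Because probabilities sum to one, Lemma 3.1 also supplies a lower bound.

**Lemma 3.2.** *For every set $A$ of nonnegative integers,*

$$
\Big|\,P(R\in A)-t\sum_{i\in A}\frac{a^i}{i!}\,\Big|\le\frac2T .
$$

**Proof.** By Lemma 3.1 and (2),

$$
P(R\in A)-t\sum_{i\in A}\frac{a^i}{i!}\;\le\; t\sum_{i\ge0}\frac{H^i-a^i}{i!}\;=\;e^{H-a}-1\;\le\;\frac2T,
$$

where we used $te^a=1$ and $e^x-1\le2x$ on $[0,1]$. Replacing $A$ by its complement changes the sign of the left side. ∎

The perceived best candidate is the last contender, and so is hired exactly when $1\le R\le K$. Suppose that there is no bias and that $N\to\infty$ with $T/N\to t\in(0,1]$. By Lemma 3.2, the success rate tends to Gilbert and Mosteller's value

$$
W(K,t)=e^{-a}\sum_{i=1}^K\frac{a^i}{i!}.
$$

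We set $W(0,t)=0$. A contender at position $T$ is the best candidate with probability $\frac{1/N}{1/T}$, and we denote the limit of this probability by $X(t)=t$.

**Theorem 3.3.** *In the absence of bias, $t\in(0,1]$ maximizes $W(K,\cdot)$ if and only if*

$$
X(t)-\big(W(K,t)-W(K-1,t)\big)=0.
$$

**Proof.** The derivative telescopes:

$$
\frac{d}{da}W(K,e^{-a})=e^{-a}\Big(1-\frac{a^K}{K!}\Big)=X(t)-\big(W(K,t)-W(K-1,t)\big).
$$

It is positive for $a<(K!)^{1/K}$ and negative for $a>(K!)^{1/K}$. Its only zero is therefore the unique maximizer. ∎

Li uses these closed forms as a check after a longer perturbation argument. The calculation above shows that they prove the theorem on their own.

## 4 Cost of Implicit Bias

### 4.1 The Upper Bound

**Theorem 4.1.** *For all $K\ge1$, $1\le T<N$, $1\le j\le N$ and $p\in[0,1]$, the simple group-blind algorithm satisfies*

$$
W_N(K,T)\le(1-p)\,\frac TN\sum_{i=1}^K\frac{H^i}{i!}+\frac pj\prod_{i=0}^{j-1}\frac{N-T-i}{N-i}. \tag{3}
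$$

*Consequently Li's bound holds: for fixed $K$ and $j$,*

$$
W_N(K,T)\le B_N(K,T)+o(1)\qquad\text{as }N\to\infty,
$$

*uniformly in $T$ and $p$.*

**Proof.** Condition on the labels and both rankings. The arrival order remains uniform.

*The $1-p$ case.* The best candidate has perceived rank $1$ and is the last contender. We succeed exactly when $1\le R\le K$. By Lemma 3.1, this has probability at most $t\sum_{i=1}^K H^i/i!$.

*The $p$ case.* The best candidate has perceived rank $j$. We can succeed only if this candidate is late and arrives first among the perceived top $j$, in which case all $j$ are late. They are all late with probability

$$
L=\prod_{i=0}^{j-1}\frac{N-T-i}{N-i},
$$

and each is then equally likely to be first. We therefore succeed with probability at most $L/j$.

Averaging the two cases proves (3).

To compare (3) with (1), use (2) to get, for $1\le i\le K$,

$$
0\le t\,(H^i-a^i)\le \frac{t\,iH^{i-1}}{T}\le\frac{i\,(1+\ln N)^{i-1}}{N}\longrightarrow0 .
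$$

The product in (1) equals $L\prod_{i=0}^{j-1}(1-i/N)$, which is $L+o(1)$ because $0\le L\le1$. Neither error bound depends on $T$ or $p$. ∎

In particular, if $T/N\to t\in(0,1]$, then

$$
\limsup_{N\to\infty}W_N(K,T)\le B(K,t):=(1-p)\,e^{-a}\sum_{i=1}^K\frac{a^i}{i!}+\frac pj\,(1-t)^j .
$$

### 4.2 The Slack in the Bound

**Lemma 4.2.** *If $K$, $j$ and $p$ are fixed and $T/N\to t\in(0,1]$, then*

$$
\liminf_{N\to\infty}W_N(K,T)\ge B(K,t)-\frac pj\,e^{-a}\sum_{i>K}\frac{a^i}{i!}.
$$

**Proof.** Let $F$ be the event that at least $K$ late contenders arrive before any of the perceived top $j$. The first of the top $j$ to arrive is also a contender, so $F$ implies $R>K$.

The candidate of perceived rank $j$ is a late contender with probability exactly $L/j$. This candidate is a late contender but is not hired exactly when $F$ occurs and they arrive first among the top $j$. Permuting the top $j$ among their positions preserves $F$, so this event has probability $P(F)/j$. Hence

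$$
W_N(K,T)\ge(1-p)\,P(1\le R\le K)+\frac pj\big(L-P(R>K)\big).
$$

Now apply Lemma 3.2 and $L\to(1-t)^j$. ∎

Consider Li's running example, $K=7$ and $p=0.20$, with $j=3$ and the unbiased optimum $a=(7!)^{1/7}$. The upper bound is about $0.815$ and the slack is below $0.0015$. Without bias, the same algorithm succeeds with limiting probability about $0.944$.

## 5 Conclusion

### 5.1 Discussion

Li's bound rests on two finite facts. Each position, when filled backwards, offers exactly one way to create a contender. Each of the perceived top $j$ is equally likely to arrive first. The exponential series in the bound comes from replacing $1+z/m$ by $e^{z/m}$, and the pool size tends to infinity only after the inequality has been proved.

We keep two conventions of [1]: the bound (1) is asymptotic, and the algorithms have a single exploration period. The Appendix shows that neither can be dropped.

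### 5.2 Further Exploration

We have not treated the designated slot and window mechanisms of [1, Section 5]. They track overall contenders and minority contenders together, so a backward count would have to record the labels of the remaining candidates. It would be interesting to know whether a similarly short comparison applies to them.

## Appendix

### A. The Bound (1) Must Be Read Asymptotically

Take $N=3$, $T=K=1$, $j=3$ and $p=1/3$. The product in Lemma 3.1 gives $P(R=1)=1/2$, and the candidate of perceived rank $3$ is never a late contender. Thus $W_3(1,1)=1/3$, whereas $B_3(1,1)=\frac29\ln3<\frac14$. The finite bound (3) holds with equality in this example.

### B. The Bound (1) Requires a Single Exploration Period

With $K=2$, the optimal algorithm with two exploration periods hires the perceived best candidate with limiting probability $e^{-1}+e^{-3/2}>0.591$.[4][7] This algorithm does not use group labels. By the proof of Theorem 3.3,

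$$
\max_t W(2,t)=(1+\sqrt2)\,e^{-\sqrt2}<0.587.
$$

For $p=0.2$ and $j=100$, the two-period algorithm therefore succeeds with probability at least $0.8\cdot0.591=0.4728$ for large $N$. In contrast, $B(2,t)<0.8\cdot0.587+0.002=0.4716$ for every $t$.
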